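# Local maxima and duality for a fractional programming problem with Euclidean norms, without a sign condition

Claude

*Autonomous unpublished manuscript*

A nondifferentiable fractional program is considered, whose numerator is a linear function minus a Euclidean seminorm, and whose denominator is a linear function plus a Euclidean seminorm. The usual hypothesis that the optimal value is nonnegative is dropped. When the first seminorm is a norm, a duality theorem and its converse match the local maxima, apart from certain global ones, with the local solutions of a problem in two real variables. For arbitrary seminorms of this kind, and with no constraints except linear equations and positivity of the denominator, at most three values are taken at local maxima, whatever the dimension. This bound is attained, and no bound independent of the dimension holds for any other pair of $\ell_p$ norms. If both seminorms are norms, the objective is defined and negative off the origin, and its stationary rays are nondegenerate, then their greatest possible number in $\mathbb R^n$ ($n\ge2$) is $4n-2$.

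## Introduction

Let $A$ and $B$ be symmetric positive semidefinite $n\times n$ matrices, and let $a,b\in\mathbb R^n$. Write $|x|_A=(x^TAx)^{1/2}$, which is the support function of a (possibly flat) ellipsoid, and write $|x|$ for the Euclidean norm. Put
$$N(x)=|x|_A-a^Tx,\qquad G(x)=|x|_B+b^Tx .$$
The problem to be studied is
$$\text{(P):}\quad \text{maximize } F(x)=-N(x)/G(x)\quad\text{over } X=\{x: G(x)>0\}. \tag{1}$$
Since $F$ is constant on rays from the origin, points on one ray are counted as one point. A stationary point is *nondegenerate* if the hessian of $F$ is nonsingular on a hyperplane complementary to its ray. Constant terms and linear equality constraints can be absorbed into (1); see the Corollary below.

Thus (P) is the ellipsoidal case, with affine data and equality constraints, of the problem of Mond and Craven [11]. Their duality theorem assumes that $\max(\mathrm P)\ge0$, and their dual objective is constrained to be nonnegative. The role of the sign is seen from the parametric function [3]
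$$\psi_t(x)=N(x)-tG(x)=|x|_A-t|x|_B-c^Tx,\qquad c=a+tb. \tag{2}$$
A point of $X$ where $F=-t$ is a local maximum of $F$ exactly when it is a local minimum of $\psi_t$. If $t\le0$, then $\psi_t$ is convex, so the maximum is global. If $t>0$, convexity is lost. How many local maxima can then appear, and is there still a dual problem which finds them?

Suppose for the moment that
$$n\ge2,\qquad A\text{ is positive definite},\qquad B\ne0. \tag{3}$$
Coordinates may then be chosen so that $A=I$ and $B=\operatorname{diag}(1/\lambda_i)$, where $0<\lambda_1\le\dots\le\lambda_n\le\infty$ and $\lambda_1<\infty$. For $\mu\ne0$, different from every $\lambda_i$, define
$$x(\mu,t)=(A-\mu B)^{-1}c,\qquad \Phi(\mu,t)=c^T(A-\mu B)^{-1}c+t^2/\mu-1 .$$
The function $\Phi$ does not depend on the coordinates. With subscripts denoting partial derivatives, the dual problem is
$$\text{(D):}\quad \underset{\mu,\,t}{\text{minimize}}\ t\quad\text{subject to } t>0,\ \ \lambda_1<\mu<\lambda_2,\ \ \Phi(\mu,t)=0,\ \ \Phi_t(\mu,t)>0 .$$

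Under (3), every nonglobal local maximum of (P) comes from a local solution of (D) (Theorem 1), and every local solution of (D) gives a local maximum of (P) (Theorem 2). Theorem 3, which does not assume (3), shows that the nonglobal local maxima have at most two values. Theorem 4 counts nondegenerate stationary points when $A,B$ are definite and $N,G$ are positive. The last section shows that Theorem 3 is sharp and is peculiar to the Euclidean norm. It also compares these results with the theorem of Martínez [9] on trust region problems, which is their model.

## Duality theorem

In this section and the next, (3) is assumed and the above coordinates are used. With $x=x(\mu,t)$, differentiation gives
$$\begin{aligned}
\Phi&=|x|^2-\mu|x|_B^2+t^2/\mu-1, & \Phi_\mu&=|x|_B^2-t^2/\mu^2,\\
\Phi_t&=2(b^Tx+t/\mu), & \Phi_{\mu\mu}&=2x^TB(I-\mu B)^{-1}Bx+2t^2/\mu^3 .
\end{aligned}\tag{4}$$
Call $(\mu,t)$ a *critical pair* if $\mu>0$, $t>0$, $\mu$ differs from every $\lambda_i$, and $\Phi=\Phi_\mu=0$. By (4), these two equations mean that $|x|=1$ and $|x|_B=t/\mu$. At a critical pair, therefore,
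$$\nabla\psi_t(x)=(I-\mu B)x-c=0,\qquad \psi_t(x)=0,\qquad \Phi_t=2G(x), \tag{5}$$
the second equation following from the first by homogeneity.

At any $x$ with $|x|=1$ and $r=|x|_B>0$, put $\mu=t/r$. The hessian of $\psi_t$ at $x$ is $E-xx^T$, where
$$E=I-\mu B+\mu r^{-2}Bxx^TB .$$
Since $Ex=x$, this hessian is positive definite on $x^\perp$ if and only if $E$ is positive definite. At a critical pair, the determinant formula for a rank one modification gives, with (4),
$$\det E=\tfrac12\mu r^{-2}\det(I-\mu B)\,\Phi_{\mu\mu}. \tag{6}$$

**THEOREM 1.** *Assume* (3). *Let $x$ be a local maximum of* (P), *with $|x|_A=1$ and $F(x)=-t<0$. Then $Bx\neq0$, and $\mu=t/|x|_B$ satisfies one of the following.*

(i) *$\mu\le\lambda_1$, and $x$ is a global maximum.*

(ii) *$\lambda_1<\mu<\lambda_2$, the point $x=x(\mu,t)$ is nondegenerate, and $(\mu,t)$ is a critical pair with $\Phi_{\mu\mu}<0$ and a strict local solution of* (D).

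**Proof.** The function $\psi_t$ has a local minimum, equal to $0$, at $x$. If $Bx=0$, choose $d$ with $Bd\ne0$. Then
$$\psi_t(x+sd)+\psi_t(x-sd)=-2ts|d|_B+O(s^2)<0$$
for small $s>0$, which is impossible. Hence $r=|x|_B>0$, and $\psi_t$ is smooth near $x$. Consequently $(I-\mu B)x=c$, and $E$ is positive semidefinite.

Let $\mu\le\lambda_1$. Then $I-\mu B$ is positive semidefinite, so for every $y$
$$c^Ty=x^T(I-\mu B)y\le(1-\mu r^2)^{1/2}\bigl(|y|^2-\mu|y|_B^2\bigr)^{1/2}\le|y|-\mu r|y|_B .$$
The last step holds because the right side is nonnegative, and the difference of the squares is $\mu(r|y|-|y|_B)^2$. Thus $\psi_t\ge0$ everywhere, which gives (i).

Let $\mu>\lambda_1$, and suppose that $E$ is singular. Then $Ed=0$ for some $d\neq0$ orthogonal to $x$. The second derivative of $\psi_t(x+sd)$ vanishes at the local minimum $s=0$, and hence so does the third. Now $|x+sd|$ is even in $s$, with second derivative $|d|^2$ at $0$. So $\rho(s)=|x+sd|_B$ has $\rho''(0)>0$ and $\rho'''(0)=0$. Since $\rho^2$ is quadratic, $\rho\rho'''+3\rho'\rho''=0$. Therefore $\rho'(0)=0$, that is, $x^TBd=0$.

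The equation $Ed=0$ now reads $(I-\mu B)d=0$, whence $d_1=0$ and $c^Td=0$. Scale $d$ so that $|d|_B=1$ and $|d|^2=\mu$. Let $e$ be the first coordinate vector or its negative, chosen so that $\theta=-x^TBe\ge0$, and put $\eta=c^Te$. For $s\ge0$, the point $y=x+se+(2\theta s)^{1/2}d$ satisfies
$$|y|^2=1+2\eta s+s^2,\qquad |y|_B^2=r^2+s^2/\lambda_1,\qquad c^Ty=c^Tx+\eta s .$$
Hence
$$\psi_t(y)=\tfrac12(1-\eta^2-\mu/\lambda_1)s^2+O(s^3)<0$$
for small $s>0$, a contradiction.

So $E$ is positive definite, and $x$ is nondegenerate. Also $I-\mu B$ is positive definite on the hyperplane $(Bx)^\perp$, so that $\mu<\lambda_2$ and $\det(I-\mu B)<0$. Thus $(\mu,t)$ is a critical pair, with $\Phi_t>0$ by (5) and $\Phi_{\mu\mu}<0$ by (6). Near this pair, the feasible set of (D) is the graph of a smooth function $t=\tau(\mu)$. At the pair, $\tau'=0$ and $\tau''=-\Phi_{\mu\mu}/\Phi_t>0$. □

## Converse duality theorem

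No solvability or hessian hypothesis is needed for the converse. Its place is taken by the following property of $\Phi$.

**LEMMA 1.** *Let $(\mu_1,t_1)$ be a critical pair with $\lambda_1<\mu_1<\lambda_2$. Then*
$$\Phi(\mu,t_1)=\frac{(\mu-\mu_1)^2\,k(\mu)}{\mu(\mu-\lambda_1)}, \tag{7}$$
*where $k$ is a nonzero rational function, finite and nondecreasing on $(\lambda_1,\lambda_2)$.*

**Proof.** The function $\mu(\mu-\lambda_1)\Phi(\mu,t_1)$ is a polynomial of degree at most two, plus $\sum\omega_i/(\lambda_i-\mu)$. The sum is over those $i\ge2$ with $\lambda_i<\infty$, and $\omega_i=c_i^2\lambda_i^2(\lambda_i-\lambda_1)\ge0$. This function and its derivative vanish at $\mu_1$. Subtracting from each term its tangent at $\mu_1$, and dividing by $(\mu-\mu_1)^2$, gives
$$k(\mu)=\text{constant}+\sum\frac{\omega_i}{(\lambda_i-\mu_1)^2(\lambda_i-\mu)} .$$
This is nondecreasing. It is not identically zero, since $\Phi(\cdot,t_1)$ has a pole at $0$. □

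**THEOREM 2.** *Assume* (3). *If $(\mu_1,t_1)$ is a local solution of* (D), *then $x(\mu_1,t_1)$ is a nondegenerate local maximum of* (P), *with value $-t_1$. This gives a bijection between the local solutions of* (D) *and the local maxima of type* (ii) *in Theorem* 1.

**Proof.** Since $\Phi_t>0$, local optimality implies that $\Phi(\mu,t_1)\le0$ for $\mu$ near $\mu_1$. So $(\mu_1,t_1)$ is a critical pair, and $k\le0$ near $\mu_1$. If $k(\mu_1)=0$, then $k$ vanishes on an interval to the right of $\mu_1$, contrary to Lemma 1. Hence $k(\mu_1)<0$, and $\Phi_{\mu\mu}<0$.

By (6), $\det E>0$. Also $E$ has at least $n-1$ positive eigenvalues, since $I-\mu B$ has that many and $E-(I-\mu B)$ is positive semidefinite. So $E$ is positive definite, and the first assertion follows from (5). The point $x=x(\mu_1,t_1)$ has $|x|=1$ and $t_1/|x|_B=\mu_1$, so this construction is inverse to that of Theorem 1. □

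## The number of local maxima

The next two lemmas again assume (3). Write
$$\Phi(\mu,t)=\varphi_2(\mu)t^2+\varphi_1(\mu)t+\varphi_0(\mu).$$
The functions
$$\varphi_0(\mu)=\sum_i\frac{a_i^2}{1-\mu/\lambda_i}-1,\qquad \mu\varphi_2(\mu)=1+\sum_i\frac{b_i^2\mu}{1-\mu/\lambda_i} \tag{8}$$
are nondecreasing on $(\lambda_1,\lambda_2)$.

**LEMMA 2.** *Let $(\mu,t)$ and $(\mu',t')$ be critical pairs, with points $x=x(\mu,t)$ and $x'=x(\mu',t')$. Then*
$$(\mu'-\mu)\bigl(|x|_B|x'|_B-x^TBx'\bigr)=(t'-t)\bigl(G(x)+G(x')\bigr). \tag{9}$$
*In particular, if $G(x)+G(x')>0$ and $\mu\le\mu'$, then $t\le t'$.*

**Proof.** Put $r=|x|_B$, $r'=|x'|_B$, and $c'=a+t'b$. By (5), $c^Tx=1-tr$ and $c'^Tx'=1-t'r'$, and
$$(\mu'-\mu)x^TBx'=c^Tx'-c'^Tx=tr-t'r'-(t'-t)b^T(x+x') .$$
Subtracting this from $(\mu'-\mu)rr'=t'r-tr'$ gives (9). The Cauchy–Schwarz inequality gives the last assertion. □

**LEMMA 3.** *Let $\operatorname{rank}B\ge2$, and let $(\mu_1,t_1)$ be a local solution of* (D). *Suppose that, for some $\mu_0\in(\mu_1,\lambda_2)$, $\varphi_2(\mu_0)<0$ and $\Phi(\mu_0,t)<0$ for all real $t$. Then $u=x(\mu_1,t_1)$ is a global maximum of* (P).

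**Proof.** For $\zeta=(y,\rho,\sigma)\in\mathbb R^n\times\mathbb R\times\mathbb R$ and $\lambda_1<\mu<\lambda_2$, put
$$Q_\mu(\zeta)=y^T(I-\mu B)y-\rho^2+\mu\sigma^2,\qquad \hat N(\zeta)=\rho-a^Ty,\qquad \hat G(\zeta)=\sigma+b^Ty .$$
The form $Q_\mu$ is nonsingular, with just two negative squares, those of $y_1$ and $\rho$. It vanishes at $\hat y=(y,|y|,|y|_B)$ for every $y$. Let $\zeta(\mu,t)=(x(\mu,t),1,t/\mu)$. Writing $Q_\mu$ also for the associated bilinear form,
$$Q_\mu(\zeta(\mu,t))=\Phi(\mu,t),\qquad Q_\mu(\zeta(\mu,t),\zeta)=t\hat G(\zeta)-\hat N(\zeta). \tag{10}$$

Let $\Pi$ be the hyperplane $\hat N=t_1\hat G$, and let
$$\Gamma=\{\zeta\in\Pi:\ \zeta\ne0,\ Q_{\mu_0}(\zeta)\le0\}.$$
By (10), $\Pi$ is the $Q_{\mu_0}$-orthogonal complement of a vector at which $Q_{\mu_0}$ is negative. So $Q_{\mu_0}$ is nonsingular on $\Pi$, with one negative square. Hence $\Gamma=\Gamma_0\cup(-\Gamma_0)$ with $\Gamma_0$ connected. Two linear functions will be shown not to vanish on $\Gamma$.

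The first is $\hat G$. By hypothesis, $Q_{\mu_0}$ is negative definite on the plane spanned by the vectors $\zeta(\mu_0,t)$, $t\in\mathbb R$. It is therefore positive definite on the orthogonal complement of that plane, which by (10) is $\{\hat N=\hat G=0\}$. So $\hat G\ne0$ on $\Gamma$.

For the second, let $\xi(\mu)=c_1/(1-\mu/\lambda_1)$ be the first coordinate of $x(\mu,t_1)$. The first diagonal entry of $E$ at $u$ is positive, so $u_1\ne0$. After reversing the first axis if necessary, $\xi$ is positive, and decreases strictly from $+\infty$, on $(\lambda_1,\lambda_2)$. Suppose that $\zeta\in\Pi$ has $y_1=\xi(\mu)\rho$. Then the coordinates $y_1$ and $\rho$ of $\zeta-\rho\zeta(\mu,t_1)$ are zero, so (10) gives
$$Q_\mu(\zeta)+\rho^2\Phi(\mu,t_1)=Q_\mu\bigl(\zeta-\rho\zeta(\mu,t_1)\bigr)\ge0, \tag{11}$$
with equality only if $\zeta=\rho\zeta(\mu,t_1)$. For $\mu=\mu_0$ and $Q_{\mu_0}(\zeta)\le0$, this forces $\rho=0$ and then $\zeta=0$. Thus $L(\zeta)=y_1-\xi(\mu_0)\rho$ does not vanish on $\Gamma$.

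The even function $\hat GL$ therefore has constant sign on $\Gamma$. The sign is positive, since $\hat u\in\Gamma$, $G(u)>0$, and $L(\hat u)=\xi(\mu_1)-\xi(\mu_0)>0$.

Now let $y\in X$ satisfy $|y|=1$ and $F(y)=-t_1$. Then $\hat y\in\Gamma$ and $\hat G(\hat y)>0$, so $y_1>\xi(\mu_0)$. Hence $y_1=\xi(\mu)$ for some $\mu\in(\lambda_1,\mu_0)$, and (11) gives $\Phi(\mu,t_1)\ge0$. But $k(\mu)\le k(\mu_0)<0$ in (7). So $\mu=\mu_1$, and equality in (11) gives $y=u$.

The level set $\{F=-t_1\}$ thus consists of the ray of $u$, near which $F\le-t_1$. So $\{F>-t_1\}$ is both open and closed in $X$, and it omits $u$. It remains to show that $X$ is connected. Let $C$ be the ellipsoid with support function $|\cdot|_B$. Then $X$ is the union of the open half-spaces $\{y:v^Ty>0\}$, for $0\ne v\in b+C$. Two of these meet unless they are opposite, and in that case a third meets both, since $\dim C\ge2$. □

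**THEOREM 3.** *For any positive semidefinite $A$ and $B$, and any $a$ and $b$, the function $F$ takes at most two values at nonglobal local maxima of* (P). *If $A$ or $B$ is positive definite, then* (P) *has at most two nonglobal local maxima.*

**Proof.** It may be supposed that $n\ge2$. Also $B\neq0$ may be supposed, since otherwise every $\psi_t$ is convex. A nonglobal local maximum has value $-t$ with $t>0$.

*Case* 1: *$A$ is definite and $\operatorname{rank}B\ge2$.* By Theorem 1, two distinct nonglobal local maxima give distinct strict local solutions $(\mu_1,t_1)$ and $(\mu_2,t_2)$ of (D). By Lemma 2, $\mu_1\ne\mu_2$. Let $\mu_1<\mu_2$, so that $t_1\le t_2$. It will be shown that
$$\varphi_2(\mu_1)<0\le\varphi_2(\mu_2). \tag{12}$$
This excludes three such maxima, because the middle multiplier would have to satisfy both inequalities.

Lemma 1 at $(\mu_2,t_2)$, where $\Phi_{\mu\mu}<0$, gives $\Phi(\mu_1,t_2)<0$. The polynomial $\Phi(\mu_1,\cdot)$ thus vanishes at $t_1$ with positive slope, and is negative at $t_2\geq t_1$. Hence $\varphi_2(\mu_1)<0$.

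Suppose that also $\varphi_2(\mu_2)<0$. The concave function $\Phi(\mu_2,\cdot)$ vanishes at $t_2>0$ with positive slope, so $\varphi_0(\mu_2)<0$. By (8), $\varphi_0$ and $\varphi_2$ are negative throughout $[\mu_1,\mu_2]$. On this interval the function $m(\mu)=\max_t\Phi(\mu,t)$ is smooth, and it is positive at both ends. Since $x(\mu_1,t_1)$ is not global, Lemma 3 shows that $m\ge0$ throughout.

The smaller root $\tau(\mu)$ of $\Phi(\mu,\cdot)$ is therefore real and continuous on $[\mu_1,\mu_2]$. It equals $t_1$ and $t_2$ at the ends and never vanishes, so it is positive. It has strict local minima at both ends. So its greatest value $t_3$ exceeds $t_2$, and is taken at some $\mu_3\in(\mu_1,\mu_2)$.

If $m(\mu_3)>0$, then $\Phi_t>0$ at $(\mu_3,t_3)$, and $\tau'(\mu_3)=0$ gives $\Phi_\mu=0$ there. If $m(\mu_3)=0$, then $\Phi_t=0$ and $\Phi_\mu=m'(\mu_3)=0$ there. In either event $(\mu_3,t_3)$ is a critical pair whose point has $G\ge0$. Lemma 2 now gives $t_3\le t_2$, a contradiction. This proves (12).

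*Case* 2: *$A$ is definite and $\operatorname{rank}B=1$.* By Theorem 1, a nonglobal local maximum is strict, and lies in one of the half-spaces $\pm x_1>0$. On each of these $|\cdot|_B$ is linear, and $\psi_t$ is convex. The point is thus the unique maximum of $F$ in its half-space, so there are at most two such points.

*Case* 3: *$A$ is singular.* Fix $d\neq0$ with $Ad=0$, and let $x$ be a local maximum with value $-t<0$. The function $s\mapsto\psi_t(x+sd)$ is concave and has a local minimum at $0$, so it is constant near $0$.

If $Bd=0$, so that neither matrix is definite, this gives $a^Td+t\,b^Td=0$. Either this equation determines $t$, or $a^Td=b^Td=0$. In the latter event $F$ is a function of the same form on $\mathbb R^n/\mathbb Rd$, and induction on $n$ applies.

If $Bd\ne0$, then $|x+sd|_B$ is affine near $s=0$. This forces $x$ to lie in one of the two convex cones
$$U_\pm=\{y: By=\pm\beta Bd\text{ for some }\beta>0\}.$$
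On each of them $|\cdot|_B$ is linear and $\psi_t$ is convex. So $F(x)$ is the maximum of $F$ on $X\cap U_+$ or on $X\cap U_-$, which allows at most two values. If $B$ is definite, then $U_+$ and $U_-$ are single rays. □

**COROLLARY.** *Let $f$ and $g$ be affine, and let $S_1$ and $S_2$ be any matrices with $n$ columns. Let*
$$[f(x)-\|S_1x\|_2]\big/[g(x)+\|S_2x\|_2]$$
*be maximized over an open set, subject to any linear equations and to $j$ linear inequalities, the denominator being positive at feasible points. Then at most $3\cdot2^j$ values are taken at local maxima. If $j=0$, at most two values are taken at nonglobal local maxima.*

**Proof.** Let $j=0$, and let $M$ be the affine set defined by the equations. Extend $f$ and $g$ linearly from $M\times\{1\}$ to its span $V$, and let $S_1,S_2$ act on the first $n$ coordinates. This gives a problem (P) on $V$, in which the original feasible set is an open set of rays. Local maxima remain local maxima, and nonglobal ones remain nonglobal, so Theorem 3 applies. For general $j$, a local maximum is also one for the problem in which the active inequalities are made equations and the others are omitted. There are at most $2^j$ such problems. □

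## The number of stationary points

The bound in Theorem 3 does not come from a shortage of stationary points.

**THEOREM 4.** *Let $n\ge2$, let $A$ and $B$ be positive definite, and let $N$ and $G$ be positive off the origin. If all stationary points of $F$ are nondegenerate, then there are at most $4n-2$ of them. This number is attained for every $n\geq2$.*

**Proof.** Nondegenerate stationary points persist under small changes of the data. The gradient of a stationary value with respect to $a$ is $x/G(x)$, which differs from ray to ray. It may therefore be assumed that the $\lambda_i$ are distinct, that every $a_i\ne0$ in the diagonal coordinates, and that the stationary values are distinct.

The polynomial $W=\mu\det(A-\mu B)\Phi$ has degree $n+1$ in $\mu$. Its leading coefficient is constant, and the others have degree at most two in $t$. Its discriminant $\Delta(t)$ thus has degree at most $4n$. Since $N$ is positive, $\varphi_0(0)<0$. So $W(\cdot,0)$ vanishes at $0$, in $(0,\lambda_1)$, and in each $(\lambda_i,\lambda_{i+1})$, and hence $\Delta(0)\ne0$.

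Let $x$ be stationary, with $|x|_A=1$, $r=|x|_B$, and $F(x)=-t$. Then $(A-\mu B)x=c$, where $\mu=t/r$. If $\mu$ is not one of the $\lambda_i$, then $(\mu,t)$ is a critical pair. If $\mu=\lambda_i$, then $c_i=0$, and $\Phi(\cdot,t)$ is regular at $\mu$, with value $x^T(A-\mu B)x+t^2/\mu-1=0$. In both cases $\mu$ is a multiple root of $W(\cdot,t)$, so $\Delta(t)=0$.

The same calculation, with $r=-|x|_B$, applies to a stationary value $t$ of $N(x)/(b^Tx-|x|_B)$. This function is negative, and it is not constant because $A$ and $B$ are not proportional. Its maximum and minimum give two negative zeros of $\Delta$. So at most $4n-2$ zeros are positive, which proves the bound.

To attain the bound, take $B=I$ and $A=\operatorname{diag}(\lambda_i)$, with $0<\lambda_1<\dots<\lambda_n$. Choose a unit vector $w$ so that the numbers $m_i=\lambda_iw_i^2$ are positive, and $\sum_im_i(\lambda_i-\lambda_j)\ne0$ for each $j$. For $K>0$ put $u=\kappa(KI+A)w$, where $\kappa>0$ makes $|u|_A=1$. Set $a=Au$ and $b=-w$. Then $N$ and $G$ are nonnegative, and vanish only on the distinct rays of $u$ and $w$ respectively.

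Writing $c=(A-\mu I)u+v$, with $v=\mu u-tw$, gives $\Phi=|v|^2/\mu+v^T(A-\mu I)^{-1}v$. Hence
$$\Phi=\kappa^2\mu\sum_i\frac{m_i(\lambda_i-\sigma)^2}{\lambda_i-\mu}\qquad\text{when } t=\kappa\mu(K+\sigma). \tag{13}$$
Let $Z(\mu,\sigma)$ be the polynomial $\det(A-\mu I)\Phi$ after this substitution. For each real $\sigma$ it has $n-1$ simple zeros $\mu_j(\sigma)\in[\lambda_j,\lambda_{j+1}]$. This follows by interlacing, using the choice of $w$ when $\sigma$ is one of the $\lambda_i$. These zeros are smooth in $\sigma$ and independent of $K$.

As $|\sigma|\to\infty$, (13) gives
$$\sum_i\frac{m_i}{\lambda_i-\mu_j(\sigma)}=\frac2\sigma\sum_im_i+O(\sigma^{-2}).$$
So $\mu_j(\sigma)$ tends to the zero $\nu_j\in(\lambda_j,\lambda_{j+1})$ of the increasing function $\sum m_i/(\lambda_i-\mu)$. Moreover there is $h>0$ with $\mu_j(-h)<\nu_j<\mu_j(h)$ for all $j$. Consider $t/(\kappa K)=\mu_j(\sigma)(1+\sigma/K)$ at
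$$\sigma=-K/2,\quad -\sqrt K,\quad -h,\quad h,\quad \sqrt K,\quad K .$$
As $K\to\infty$, these six values tend to
$$\nu_j/2,\quad \nu_j,\quad \mu_j(-h),\quad \mu_j(h),\quad \nu_j,\quad 2\nu_j .$$
Fix $K$ so large that, for each $j$, the six values alternately rise and fall.

Now change $a$ and $b$ slightly, so that $N$ and $G$ become positive and all stationary points are nondegenerate. The latter holds for almost all $a$, by Sard's theorem, since $F=a^Tx-|x|_A$ on the hypersurface $G=1$. The simple zeros $\mu_j(\sigma)$ of $Z$ persist on $[-K/2,K]$, and so does the alternation. On each of the $n-1$ curves there are thus four points where $dt/d\sigma=0$.

At such a point, $\mu_j'=-\mu_j/(K+\sigma)\ne0$. This excludes $\mu_j=\lambda_i$, because $Z(\lambda_i,\cdot)$ is a multiple of the square of an affine function, which would give $Z_\sigma=0$ and so $\mu_j'=0$. Differentiating $\Phi=0$ along the curve now gives $\Phi_\mu=0$. There result $4(n-1)$ distinct critical pairs, and hence as many stationary points.

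As the change in $a$ and $b$ tends to zero, the values of $t$ at these points stay in a compact subset of $(0,\infty)$, whereas $\min N/G\to0$ and $\max N/G\to\infty$. The maximum and the minimum are therefore two further stationary points. □

## Discussion and examples

The bound in Theorem 3 is attained already on a line. For small $\varepsilon>0$ take $n=2$ and
$$N(x_1,x_2)=(2\varepsilon x_1^2+x_2^2)^{1/2}-\varepsilon x_1-(1-\tfrac4{15}\varepsilon)x_2,\qquad G(x_1,x_2)=N(x_2,x_1).$$
Both functions are positive off the origin, since $\varepsilon/2+(1-4\varepsilon/15)^2<1$. On the line $x=(s,1)$, as $\varepsilon\to0$,
$$N/G\to R(s)=\frac{s(15s^2-15s+4)}{4s^2-15s+15},$$
uniformly on compact subsets of $s>0$. At $s=\frac14,\frac12,2,4,10$, the values of $R$ are $\frac{19}{736},\frac1{68},68,\frac{736}{19},\frac{2708}{53}$. Also $R>0$ for $s>0$, and $R>1$ for $s>1$. So $N/G$ has local minima in $(\frac14,2)$ and in $(2,10)$, whose values have distinct positive limits.

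Further, $N/G=O(\varepsilon)$ at $s=-1$, while its limit as $s\to-\infty$ is of order $\varepsilon^{1/2}$. So there is a third, lower, local minimum in $(-\infty,\frac14)$. Thus $F$ has local maxima with three different values. Adjoining coordinates with $a_i=b_i=0$ and large $\lambda_i$ leaves (D) unchanged. By Theorems 1 and 2, the bound is attained for every $n\ge2$.

The special case (P′) of [11] has $\|S_1x\|_{p_1}$ in the numerator and $\|S_2x\|_{p_2}$ in the denominator. Only for $p_1=p_2=2$ does a bound hold in all dimensions.

**THEOREM 5.** *Let $p_1,p_2\in[1,\infty]$, not both equal to $2$, and let $n\ge2$. There are matrices $S_1,S_2$ with $n$ columns and rank $n$, and a linear function $f$, such that $[f(x)-\|S_1x\|_{p_1}]/\|S_2x\|_{p_2}$ is negative, and takes at least $2^{n-1}$ values at local maxima on the hyperplane $x_n=1$.*

**Proof.** Let $Y(x)=\sum x_i^4-3/(n+2)$ on the unit sphere. This is a spherical harmonic of degree four, so for $1\le p<\infty$ the Funk–Hecke formula [7] gives
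$$\int|w^Tx|^pY(w)\,dw=\frac{p(p-2)}{(n+p)(n+p+2)}\,Y(x)\int|w^Tx|^p\,dw ,$$
the integrals being over the sphere. Take Riemann sums for $\int|w^Tx|^p(1+\delta Y(w))\,dw$, with $|\delta|$ small. They show that the constant $1$ is a uniform limit, on the sphere, of functions $\|Sx\|_p$. If $p\neq2$, so is $(1+\varepsilon Y)^{1/p}$, for small $\varepsilon$ of either sign. All these limits are restrictions of norms, and so are also limits of functions $\|Sx\|_\infty$.

Choose such limits, $N_0$ for $p_1$ and $G_0$ for $p_2$, so that $N_0/G_0$ is a strictly increasing function of $Y$. It has strict minima at the $2^n$ points $v=n^{-1/2}(\pm1,\dots,\pm1)$. Surround these by disjoint closed caps missing $x_n=0$, and let $f(x)=\eta\sum2^ix_i$. For small $\eta>0$, the minimum of $(N_0-f)/G_0$ over the cap about $v$ is attained only in its interior, and equals
$$[N_0(v)-f(v)]/G_0(v)+o(\eta).$$
These minima are positive and distinct, since $N_0(v)$ and $G_0(v)$ do not depend on $v$. The same remains true for close uniform approximations to $N_0$ and $G_0$. Half of the caps lie in $x_n>0$. □

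No bound is claimed here for the number of rows of $S_1$ and $S_2$.

Fractional programs with square root terms or norms were studied by Chandra and Gulati [2], Mond [10], and Mond and Schechter [12], and these problems are special cases of that in [11]. A corresponding sign condition is used in robust fractional programming [6]. For (P), the dual of [11] minimizes $z\ge0$ subject to $a-zb\in C_1+zC_2$, where $C_1$ and $C_2$ have support functions $|\cdot|_A$ and $|\cdot|_B$. For definite $A,B$ and $z>0$,
$$(|x|_A+z|x|_B)^2=\min_{\nu>0}\,(1+z^2/\nu)\,x^T(A+\nu B)x ,$$
so this constraint says that $\Phi(\mu,-z)\le0$ for all $\mu<0$. Thus the dual of [11] uses the negative multipliers of $\Phi$, case (i) of Theorem 1 uses $0<\mu\le\lambda_1$, and (D) uses the next interval. Case (i) is a form of the known S-procedure test for one ellipsoid to contain another [1]. For global results on related quadratic ratios, see [16].

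The closest earlier count is that of Martínez [9], who showed, by means of a secular function between the first two eigenvalues, that a quadratic function on a sphere has at most one nonglobal local minimum. Wang and Xia [15] showed that such a minimum satisfies the second order sufficient condition, and the use of higher order terms in Theorem 1 follows their idea. Identity (9) is modelled on the ordering of stationary values by their multipliers for the same problem [4], [5]. Extensions have been given for regularized quadratics [8], for one general quadratic constraint [14], and for homogeneous quadratic problems with two constraints [13].

Under (3), if $a=0$ or $b=0$, then $\varphi_2>0$ at each critical pair. The first inequality in (12), whose proof does not use the rank of $B$, then allows only one nonglobal local maximum. Now take $A=I$, $B=I-2\varepsilon H$, $a=-\varepsilon q$, and $b=0$. On the unit sphere,
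$$N/G=1+\varepsilon(x^THx+q^Tx)+O(\varepsilon^2),$$
so the bound of Martínez for strict local minima is recovered as a limiting case. In his problem the dual value is a rational function of the multiplier. For (P) it is a branch of a two-valued algebraic function, whose real domain may be disconnected. Lemma 3 deals with the gaps in that domain, and the example above shows that the bound does rise from one to two.
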